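# Classification with Confidence for Many Classes: Sharp Rates under Two Measures of Ambiguity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Set-valued classification with a prescribed coverage for each class is studied for any number of classes, with empty outputs forbidden. Ambiguity may be measured by the expected number of labels returned or by the probability of returning more than one. The two measures are equivalent for two classes. We show that for three or more they have different minimax rates. Suppose that the conditional probabilities are estimated with accuracy $\delta_n$ and that a one-sided margin condition holds with exponent $\gamma$. The ideal classifier can then be recovered at rate $\delta_n^\gamma+n^{-1/2}$ under the first measure and $\delta_n^\gamma+n^{-\gamma/(2+2\gamma)}$ under the second, and neither rate can be improved. We also find the exact gain from a curvature condition. A single procedure attains all these rates, has distribution-free coverage in finite samples, and has excess ambiguity of optimal order.

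*Some key words*: Ambiguity; Class-specific coverage; Conformal prediction; Margin condition; Minimax rate; Set-valued classifier.

## 1. INTRODUCTION

In a problem with $k\ge2$ classes one observes independent copies of $(X,Y)\in\mathcal X\times[k]$, where $[k]=\{1,\ldots,k\}$. Write $P$ for their distribution, $\pi_j=\mathrm{pr}(Y=j)>0$, $\eta_j(x)=\mathrm{pr}(Y=j\mid X=x)$, and $P_j$ for the law of $X$ in class $j$. A set-valued classifier $h$ returns a nonempty set of labels. Given $\alpha\in(0,1)^k$ and a cost $a(S)$ for returning $S$, the ideal classifier solves

$$
\text{minimize } A(h)=E[a\{h(X)\}]\quad\text{subject to } e_j(h)=P_j\{j\notin h(X)\}\le\alpha_j\quad(j\in[k]).\tag{1}
$$

Lei (2014) solved (1) for $k=2$. His Theorem 2 shows that plug-in regions approach the ideal ones at rate $\delta_n^\gamma+(\log n/n)^{1/2}$. Here $\delta_n$ is the uniform error in estimating $\eta$, and $\gamma$ is the exponent in a margin condition that bounds the mass near the thresholds both from above and from below. For $k>2$ he suggested two measures of ambiguity, which after rescaling correspond to

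$$
a_{\rm E}(S)=\frac{|S|-1}{k-1},\qquad a_{\rm P}(S)=\mathbb I(|S|\ge2),
$$

and he left the ideal classifiers and their estimation as an open problem.

We extend that theorem to every $k$ and every cost, dispensing with the lower margin bound, the uniform norm and the logarithm. For the two costs above we find the minimax order of the probability that an estimated classifier disagrees with the ideal one.

| Setting | Minimax rate |
|---|---|
| $k=2$, or $a_{\rm E}$ with any $k$ | $\delta_n^\gamma+n^{-1/2}$ |
| $a_{\rm P}$ with $k\ge3$ | $\delta_n^\gamma+n^{-q\gamma/(2+2\gamma)}$ |

The exponent $q\in[1,\min(2,1+1/\gamma)]$ describes the curvature of the optimal value of (1) as a function of $\alpha$. It plays the part of the lower margin bound, and $q=1$ imposes no restriction. Thus the lower margin bound is unnecessary for $a_{\rm E}$, whereas for $a_{\rm P}$ with $\gamma=1$ its absence changes $n^{-1/2}$ to $n^{-1/4}$, even when $\eta$ is known. Our estimator also has the required coverage at every sample size, with excess ambiguity of the optimal order $\delta_n^{1+\gamma}+n^{-q/2}$.

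The closest work is Sadinle et al. (2019). They minimize expected size while allowing empty outputs, so that the classes decouple, and obtain Lei's rate under his two-sided condition. For nonempty outputs they give approximate solutions, with a bound equal to the probability of the region to be filled. That probability need not vanish with $n$. The cost $a_{\rm P}$ has been treated under overall coverage by Vovk et al. (2016) and Wang et al. (2025), and Lin et al. (2022) tune set-valued classifiers to class-specific risks. Chzhen et al. (2021) obtain minimax rates when the expected size is fixed, a problem with a single threshold. For two classes, Kalan et al. (2026) find the minimax excess ambiguity relative to a Vapnik–Chervonenkis class, which is of order $n^{-1/2}$ up to logarithms.

A second line of work concerns general constraints. Chzhen et al. (2025) post-process estimated probabilities through a smoothed dual problem and bound the violation of the constraints. Angelopoulos (2026) controls nonmonotone risks up to a stability term. We too use a smoothed dual. We combine it with the re-solving of a linear programme against a remaining budget (Jasin & Kumar, 2012; Bray, 2019; Li & Ye, 2022) and with online-to-batch conversion (Cesa-Bianchi et al., 2004). Feedback on a nominal level is also the basis of Gibbs & Candès (2021).

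## 2. THE FRAMEWORK

### 2·1. *The ideal classifier*

Outputs belong to a family $\mathcal S$ of at least two nonempty subsets of $[k]$, with $[k]\in\mathcal S$, and $a:\mathcal S\to[0,1]$ is arbitrary. For $a_{\rm E}$ we take all nonempty sets. For $a_{\rm P}$ we take the singletons and $[k]$, since any other nonempty output can be enlarged to $[k]$ at no cost.

Classifiers may be randomized. The symbols $E_X$ and $\mathrm{pr}_X$ refer to a new observation and to this randomization, with any training data held fixed. The same convention applies to $A(h)$ and $e(h)$. Vector inequalities are coordinatewise and $\|\cdot\|$ is the maximum norm. Put $\underline\alpha=\min_j\alpha_j$, and let $\underline\pi>0$ be a lower bound on the $\pi_j$. For $u,\lambda\in[0,\infty)^k$ define

$$
\nu(u)=\inf\{A(h):e(h)\le u\},\qquad \ell_\lambda(S,x)=a(S)+\sum_{j\notin S}\lambda_j\eta_j(x),
$$

and write $\langle\lambda,u\rangle=\sum_j\pi_j\lambda_ju_j$. Call $\lambda^*\ge0$ a multiplier if

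$$
\nu(\alpha)=E_X\min_S\ell_{\lambda^*}(S,X)-\langle\lambda^*,\alpha\rangle.\tag{2}
$$

The regret of $h$ is $R(h)=E_X[\ell_{\lambda^*}\{h(X),X\}-\min_S\ell_{\lambda^*}(S,X)]$.

The following description is an instance of the generalized Neyman–Pearson lemma (Dantzig & Wald, 1951; Grall-Maës & Beauseroy, 2009; Chzhen et al., 2025, Lemma 2.1). We claim no novelty for it.

**THEOREM 1.** *Each $\nu(u)$ is attained, a multiplier exists, and every classifier satisfies*

$$
A(h)-\nu(\alpha)=R(h)+\langle\lambda^*,\alpha-e(h)\rangle.\tag{3}
$$

*A feasible $h$ solves (1) if and only if $h(X)$ minimizes $\ell_{\lambda^*}(\cdot,X)$ almost surely and $e_j(h)=\alpha_j$ whenever $\lambda_j^*>0$. Any nonnegative vector for which some feasible $h$ has these two properties is a multiplier.*

Fix a multiplier and a measurable minimizer $h^*(x)$ of $\ell_{\lambda^*}(\cdot,x)$. Let $j(x)$ maximize $\lambda_j^*\eta_j(x)$. Apart from ties, under $a_{\rm E}$,

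$$
h^*(x)=\{j:\lambda_j^*\eta_j(x)>1/(k-1)\}\cup\{j(x)\}.\tag{4}
$$

Under $a_{\rm P}$, $h^*(x)=\{j(x)\}$ if $\sum_{j\ne j(x)}\lambda_j^*\eta_j(x)<1$, and $h^*(x)=[k]$ otherwise.

*Remark 1.* The region where $j\in h^*(x)$ need not be a level set of $\eta_j$. Under $a_{\rm P}$ with $\lambda^*=(3,3,3)$, label 2 is omitted at $\eta=(0.7,0.2,0.1)$ but retained at $\eta=(0.5,0.1,0.4)$.

### 2·2. *Margin and curvature*

Define

$$
\Delta(x)=\min_{S\ne h^*(x)}\ell_{\lambda^*}(S,x)-\ell_{\lambda^*}\{h^*(x),x\},\qquad 
\omega(u)=\nu(u)-\nu(\alpha)+\langle\lambda^*,u-\alpha\rangle .
$$

We use two conditions, with $\gamma>0$ and $1\le q\le2$.

(M1) For all $y\ge0$, $\mathrm{pr}\{\Delta(X)\le y\}\le b_1y^\gamma$.

(M2) For all $u\in[0,\infty)^k$, $\omega(u)\le b_2\|u-\alpha\|^q$.

Under (M1), $h^*$ is the almost surely unique solution of (1). We measure the error of $h$ by

$$
D(h)=\mathrm{pr}_X\{h(X)\ne h^*(X)\}.
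$$

The symmetric difference between the regions assigned to class $j$ by $h$ and $h^*$ has $P_j$-probability at most $D(h)/\pi_j$.

**LEMMA 1.** *(a) Condition (M2) always holds with $q=1$ and $b_2=2/\underline\alpha$.*

*(b) For every $P$ and Lebesgue almost every $\alpha$, it holds with $q=2$ and some finite $b_2$.*

*(c) In the binary setting of Lei (2014), with $\eta(X)$ continuous and thresholds $t_1<t_0$, the upper inequality of his condition (MA) implies (M1) with the same $\gamma$. The lower inequality implies (M2) with $q=\min(2,1+1/\gamma)$.*

## 3. ESTIMATION PROCEDURES

### 3·1. *Joint calibration of the classes*

Divide a sample of size $3n$ into three parts of size $n$. The first supplies any estimate $\hat\eta:\mathcal X\to[0,1]^k$. To break ties, put $\tilde\eta(x)=\hat\eta(x)+\exp(-n)\xi$, where $\xi$ is uniform on $[0,1]^k$. Let $\tilde\ell_\lambda$ be $\ell_\lambda$ with $\tilde\eta$ in place of $\eta$, and let $g_\lambda(x)$ minimize $\tilde\ell_\lambda(\cdot,x)$. If every $\lambda_j$ is positive, the minimizer is unique for almost every $\xi$. Any remaining ties are broken in a fixed order.

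Let $\mathcal I$ index the second part, with class proportions $\hat\pi_j$. Define

$$
\hat e_j(h)=\frac1{n\hat\pi_j}\sum_{i\in\mathcal I}\mathbb I(Y_i=j)\,\mathrm{pr}_\xi\{j\notin h(X_i)\},\qquad
\tilde e_j(h)=\frac1{n\hat\pi_j}\sum_{i\in\mathcal I}E_\xi[\tilde\eta_j(X_i)\mathbb I\{j\notin h(X_i)\}].
$$

For a vector $v$ with positive entries, let $\hat\lambda(v)$ be the maximizer of smallest Euclidean norm, over $[1/n,\infty)^k$, of the concave function

$$
\frac1n\sum_{i\in\mathcal I}E_\xi\min_S\tilde\ell_\lambda(S,X_i)-\sum_j\hat\pi_j\lambda_jv_j .
$$

The first term lies in $[0,1]$, so the maximum is attained. By dominated convergence that term has partial derivatives $\hat\pi_j\tilde e_j(g_\lambda)$. The first-order conditions and comparison with $(1/n,\ldots,1/n)$ give, at $\lambda=\hat\lambda(v)$,

$$
\tilde e(g_\lambda)\le v,\qquad \tilde e_j(g_\lambda)=v_j\ \text{ if }\lambda_j>1/n,\qquad \sum_j\hat\pi_j(\lambda_j-1/n)v_j\le1.\tag{5}
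$$

Let $m$ be the smallest class count in the third part, and $X_{j,t}$ its $t$th observation from class $j$. For $t=1,\ldots,m$ put

$$
w_t=\frac{2(m-t+1)}{m(m+1)},\qquad W_t=\sum_{i\ge t}w_i .
$$

Start from $h_0\equiv[k]$ and $u_1=\alpha$. Round $t$ has three steps.

1. Set $v_t=u_t+\tilde e(h_{t-1})-\hat e(h_{t-1})$.
2. If $t=m$, or if some $j$ has $u_{t,j}<w_t/W_t$ or $v_{t,j}<\underline\alpha/2$, stop and set $h_t=\cdots=h_m\equiv[k]$.
3. Otherwise set $h_t=g_{\hat\lambda(v_t)}$ and $Z_{t,j}=\mathrm{pr}_\xi\{j\notin h_t(X_{j,t})\}$, and define $u_{t+1}$ by

$$
W_{t+1}u_{t+1}=W_tu_t-w_t\{Z_t+v_t-\tilde e(h_t)\}.\tag{6}
$$

The estimator $\hat h$ uses $h_t$ with probability $w_t$. If a class is missing from the second or third part, take $\hat h\equiv[k]$. The procedure needs no knowledge of $\gamma$, $q$ or the accuracy of $\hat\eta$.

The vector $W_tu_t$ is the remaining budget of noncoverage, and Step 1 corrects the bias caused by $\hat\eta$. Unequal weights avoid a logarithmic factor, as in the averaging of stochastic gradient iterates (Lacoste-Julien et al., 2012). The round and $\xi$ may also be drawn once and then kept. This gives a deterministic classifier, for which all the bounds in expectation below remain valid.

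### 3·2. *Rates of convergence*

**DEFINITION 1.** *Following Lei (2014), call $\hat\eta$ $(\delta_n,\rho_n)$-accurate if $\sup_x\|\hat\eta(x)-\eta(x)\|\le\delta_n$ with probability at least $1-\rho_n$. Call it pointwise $\delta_n$-accurate if $E\|\hat\eta(x)-\eta(x)\|^{\gamma+2}\le\delta_n^{\gamma+2}$ for almost every $x$.*

In upper bounds, constants depend only on $k,\underline\pi,\alpha,\gamma,b_1$ and $b_2$.

**THEOREM 2.** *Assume (M1), let $\hat\eta$ be $(\delta_n,\rho_n)$-accurate, and let $s\ge1$. Each of the following holds with probability at least $1-\rho_n-\exp(-s)$.*

*(a) For $a=a_{\rm E}$ and any $k\ge2$,*

$$
D(\hat h)\le C\{\delta_n^\gamma+(s/n)^{1/2}\}.
$$

*(b) For any cost $a$, under (M2),*

$$
D(\hat h)\le C\{\delta_n^\gamma+(s/n)^{q\gamma/(2+2\gamma)}\}.
$$

*If instead $\hat\eta$ is pointwise $\delta_n$-accurate, both bounds hold for $E\{D(\hat h)\}$ with $s=1$.*

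Taking $k=2$ and $s$ proportional to $\log n$ in (a) gives the bound of Lei's Theorem 2 for our estimator, without his lower margin inequality. By Lemma 1(a), part (b) with $q=1$ also needs only (M1).

### 3·3. *Lower bounds*

To test the sharpness of Theorem 2, we give the statistician both the sample and a function $\eta^0$ within $\delta$ of $\eta$, in the manner of Balakrishnan et al. (2023). Let $\mathcal X=\mathbb R^k$. Let $\mathcal P_\delta$ consist of the pairs $(P,\eta^0)$ for which $\min_j\pi_j\ge\underline\pi$, $\sup_x\|\eta^0(x)-\eta(x)\|\le\delta$, and (M1) and (M2) hold for some multiplier.

**THEOREM 3.** *Let $a\in\{a_{\rm E},a_{\rm P}\}$, $k\ge2$, $\alpha\in(0,1/20]^k$, $\gamma>0$ and $1\le q\le\min(2,1+1/\gamma)$. There are positive constants $\underline\pi,b_1,b_2,c$ such that, for all large $n$ and all $0\le\delta\le c$, every procedure $\check h$ satisfies*

$$
\sup_{\mathcal P_\delta}E\{D(\check h)\}\ge c(\delta^\gamma+n^{-1/2}),\qquad
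\sup_{\mathcal P_\delta}E\{R(\check h)\}\ge c(\delta^{1+\gamma}+n^{-q/2}).
$$

*If $a=a_{\rm P}$ and $k\ge3$, then also*

$$
\sup_{\mathcal P_\delta}E\{D(\check h)\}\ge c\{\delta^\gamma+n^{-q\gamma/(2+2\gamma)}\}.
$$

The difference between the two costs is geometric. Under $a_{\rm E}$, a change of multiplier exchanges labels in one direction only, so the exchanges cannot cancel and must show up in the coverages. Under $a_{\rm P}$, the boundary between $\{1\}$ and $[k]$ can rotate once $k\ge3$. It can then gain mass on one side of its axis and lose almost identical mass on the other, with hardly any effect on coverage.

### 3·4. *An example*

*Example 1.* Suppose that $X$ has a density on $[-1,1]^d$ bounded above and away from zero, and that each $\eta_j$ lies in a Hölder ball of smoothness $\beta$ on $\mathbb R^d$. By Audibert & Tsybakov (2007, Theorem 3.2), a truncated local polynomial estimator satisfies

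$$
\mathrm{pr}\{|\hat\eta_j(x)-\eta_j(x)|\ge y\}\le C\exp\{-cn^{2\beta/(2\beta+d)}y^2\}
$$

for all $y>0$ and almost every $x$. It is therefore pointwise accurate with $\delta_n=Cn^{-\beta/(2\beta+d)}$.

**PROPOSITION 1.** *In Example 1, let $\beta\ge1$ and $a\in\{a_{\rm E},a_{\rm P}\}$, and consider the distributions with $\min_j\pi_j\ge\underline\pi$ that satisfy (M1) and (M2) with $\gamma=1$ and $q=2$. Uniformly over this class, $E\{D(\hat h)\}\le Cn^{-\beta/(2\beta+d)}$. For a suitable $\alpha$ and suitable constants in the definition of the class, every procedure has, for large $n$,*

$$
\sup_PE\{D(\check h)\}\ge cn^{-\beta/(2\beta+d)},\qquad \sup_PE\{R(\check h)\}\ge cn^{-2\beta/(2\beta+d)}.
$$

## 4. ROBUSTNESS AND EXCESS AMBIGUITY

### 4·1. *Finite-sample coverage*

The coverage of $\hat h$ does not depend on the conditions above.

**PROPOSITION 2.** *For every $P$, $\hat\eta$ and $n$,*

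$$
E\{e_j(\hat h)\}\le\alpha_j\qquad(j\in[k]),\tag{7}
$$

*and $\mathrm{pr}\{e_j(\hat h)>\alpha_j+y\mid m\}\le\exp(-my^2)$ for $y>0$.*

### 4·2. *The price of coverage*

**THEOREM 4.** *Under (M1) and (M2), if $\hat\eta$ is pointwise $\delta_n$-accurate, then*

$$
0\le E\{A(\hat h)\}-\nu(\alpha)\le C(\delta_n^{1+\gamma}+n^{-q/2}).
$$

*With none of these conditions, the difference is at most $C\{E\|\hat\eta(X)-\eta(X)\|+n^{-1/2}\}$.*

By (3), any procedure satisfying (7) has expected excess ambiguity at least $E\{R(\check h)\}$. Theorem 3 and Proposition 1 therefore show that the first bound has optimal order in their settings.

The usual way to obtain (7) is to calibrate one threshold per class on held-out data (Vovk, 2013; Lei, 2014; Sadinle et al., 2019). Take scores $s_1,\ldots,s_k$ independent of a calibration sample of size $n$, with $s_j(X)$ continuous under $P_j$. If class $j$ has $n_j$ calibration points, let $\hat t_j$ be the $\lfloor(n_j+1)\alpha_j\rfloor$th largest of their scores, or $\infty$ if this rank is zero. Put $h^{\rm sep}(x)=\{j:s_j(x)\le\hat t_j\}$. No choice of scores makes this method as efficient as joint calibration.

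**PROPOSITION 3.** *Let $a=a_{\rm P}$ and $k\ge3$, and suppose that $\min_j\lambda_j^*\eta_j(X)\ge b>0$ almost surely. Every classifier $\check h$ whose output contains that of $h^{\rm sep}$ satisfies*

$$
\mathrm{pr}\{|\check h(X)|\ge2\}-\nu(\alpha)\ge cn^{-1/2}\qquad(n\ge n_0),
$$

*where $c>0$ and $n_0$ do not depend on the scores.*

The distributions in the proof of Proposition 1 satisfy this hypothesis. For them, Theorem 4 gives $O(1/n)$ when $\eta$ is known, and $o(n^{-1/2})$ when it is estimated and $\beta>d/2$.

## 5. DISCUSSION

For $k\ge3$, the choice between the two measures of ambiguity affects how well the ideal regions can be learned. It does not affect the order of the excess ambiguity. Under $a_{\rm P}$, a classifier can be nearly optimal in coverage and ambiguity while disagreeing with the ideal one on a much larger set than these errors suggest.

Several questions remain. We have treated $k$ as fixed and have not optimized the constants or examined the procedure numerically. Theorem 3 covers every $\gamma$, but the lower bound over Hölder classes is proved only for $\gamma=1$ and $\beta\ge1$. We also do not know which costs besides $a_{\rm E}$ admit the rate in Theorem 2(a).

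## TECHNICAL DETAILS

### A·1. *Proofs for Section 2*

*Proof.* (Theorem 1) A classifier is described by the functions $x\mapsto\mathrm{pr}\{h(x)=S\}$, $S\in\mathcal S$. These form a bounded, closed and convex subset of a product of $L^2$ spaces, which is weakly compact. The maps $A$ and $e$ are linear and continuous, and $h\equiv[k]$ is always feasible. Hence $\nu(u)$ is attained, and $\nu$ is convex, nonincreasing and $[0,1]$-valued.

At the interior point $\alpha$, $\nu$ has a subgradient $-(\pi_j\lambda_j^*)_j$ with $\lambda^*\ge0$. For every $h$,

$$
E_X\ell_{\lambda^*}\{h(X),X\}=A(h)+\langle\lambda^*,e(h)\rangle\ge\nu\{e(h)\}+\langle\lambda^*,e(h)\rangle\ge\nu(\alpha)+\langle\lambda^*,\alpha\rangle .
$$

A solution of (1) gives the reverse inequality. This proves (2), and (3) follows by subtraction. Both terms on the right of (3) are nonnegative for feasible $h$, which gives the characterization.

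Finally, suppose that $h$ and $\lambda$ have the two stated properties. Every feasible $h'$ then has $A(h')\ge E_X\min_S\ell_\lambda(S,X)-\langle\lambda,\alpha\rangle=A(h)$, so $\lambda$ satisfies (2). □

By (2), $\langle\lambda^*,\alpha\rangle\le1$, so $\sum_j\pi_j\lambda_j^*\le1/\underline\alpha$. By (3),

$$
0\le R(f)\le\omega(u)\ \text{ if } f\text{ attains }\nu(u),\qquad \omega\{e(h)\}\le R(h)\ \text{ for every }h.\tag{A1}
$$

*Proof.* (Lemma 1) (a) Replace the output of a solution of (1) by $[k]$ with probability $\min(1,\|u-\alpha\|/\underline\alpha)$. The result has $e\le u$, so $\nu(u)-\nu(\alpha)\le\|u-\alpha\|/\underline\alpha$. The linear term of $\omega$ has the same bound. Consequently, for any $q$, it suffices to check (M2) near $\alpha$.

(b) By Alexandrov's theorem, a convex function has a second-order expansion at almost every point (Evans & Gariepy, 1992, §6.4). At such an $\alpha$ the function $\omega\ge0$ vanishes, so its gradient is zero and $\omega(u)=O(\|u-\alpha\|^2)$.

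(c) Use Lei's labels $0,1$ and write $\eta=\eta_1$. Continuity gives $0<t_1<t_0<1$. His classifier minimizes $\ell_\lambda$ for $\lambda_0=1/(1-t_0)$ and $\lambda_1=1/t_1$, and has $e=\alpha$. This $\lambda$ is therefore a multiplier, and $\Delta\ge\min_j|\eta-t_j|$. Where $\eta$ is near $t_j$, the density of $P_j$ with respect to the law of $X$ is bounded above and below. The upper inequality in (MA) thus gives (M1).

For $u$ near $\alpha$, move the thresholds so that $e=u$. This changes the output on a set of probability $O(\|u-\alpha\|)$. By the lower inequality in (MA), the thresholds move by $O(\|u-\alpha\|^{1/\gamma})$, which also bounds the increase in loss on that set. Now use (A1). □

### A·2. *Upper bounds for Section 3*

Let $G$ be the event that each class $j$ occurs at least $n\pi_j/2$ times in both the second and third parts. Chernoff's bound gives $\mathrm{pr}(G^c)\le2k\exp(-n\underline\pi/8)$. Put $\Lambda=5/(\underline\pi\,\underline\alpha)$. By (5), on $G$ every vector $\hat\lambda(v_t)$ used by the procedure has coordinate sum at most $\Lambda$. So does $\lambda^*$, and hence $\Delta\le1+\Lambda$.

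Let $\sigma\le m$ be the stopping round, and put $Z_t=0$ for $t\ge\sigma$. Let $\mathcal F_t$ be generated by the first two parts, the labels of the third, and the $X_{j,i}$ with $i\le t$. Then $h_t$ is $\mathcal F_{t-1}$-measurable. The vectors $\epsilon_t=Z_t-e(h_t)$ are martingale differences, and each coordinate has conditional range of length at most one. Write $\bar\epsilon=\sum_tw_t\epsilon_t$.

For $t<m$ put $r_t=w_t/W_{t+1}=2/(m-t)$. For any numbers $y_i$,

$$
\sum_tw_t\sum_{i<t}r_iy_i=\sum_{i<m}w_iy_i .\tag{A2}
$$

Using $w_t/W_t=2/(m-t+2)$ and $W_i\le3W_{i+1}$ for $i<m$, we also have

$$
\sum_t\frac{w_t^2}{W_t}\le\frac4m,\qquad \sum_{i<m}w_ir_i\le\frac8m,\qquad \sum_tw_t\Big(\sum_{i<t}r_i\Big)^2\le2\sum_{i<m}r_iW_i\le6.\tag{A3}
$$

Put $\delta(x)=\|\hat\eta(x)-\eta(x)\|+\exp(-n)$, so that $\|\tilde\eta(x)-\eta(x)\|\le\delta(x)\le2$. For a constant $L\ge1$ to be chosen, define

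$$
\Psi_i=E_X[\delta(X)^i\,\mathbb I\{\Delta(X)\le L\delta(X)\}]\quad(i=0,1),\qquad 
\Gamma(h)=E_X[\delta(X)\mathbb I\{h(X)\ne h^*(X)\}].
$$

Since $R(h)\ge E_X[\Delta(X)\mathbb I\{h(X)\ne h^*(X)\}]$,

$$
\Gamma(h)\le R(h)/L+\Psi_1.\tag{A4}
$$

Let $B_j(h)=\pi_j^{-1}E_X[\{\eta_j(X)-\tilde\eta_j(X)\}\mathbb I\{j\notin h(X)\}]$. Then

$$
\|B(h)\|\le E_X\delta(X)/\underline\pi,\qquad \|B(h)-B(h^*)\|\le\Gamma(h)/\underline\pi.\tag{A5}
$$

The sampling errors are collected in

$$
\zeta_0=\sup_{\lambda>0}\max\{\|\hat e(g_\lambda)-e(g_\lambda)\|,\ \|\tilde e(g_\lambda)-e(g_\lambda)+B(g_\lambda)\|\},
$$

$$
N_t=\Big\|\sum_{i<t}r_i\epsilon_i\Big\|+3\zeta_0\Big(1+\sum_{i<t}r_i\Big),\qquad \zeta^2=\sum_tw_tN_t^2 .
$$

**LEMMA A1.** *For $p\ge2$, $\{E(\zeta^p\mathbb I_G)\}^{1/p}\le C(p/n)^{1/2}$.*

*Proof.* Condition on the first part. For fixed $\xi$, the set $\{x:j\notin g_\lambda(x)\}$ is a fixed Boolean combination of half-spaces in $\tilde\eta(x)\in\mathbb R^k$. These sets have Vapnik–Chervonenkis dimension bounded in terms of $k$. Multiply their indicators by $\mathbb I(Y=j)$ or by $\tilde\eta_j(X)$. The expected uniform deviation of the resulting sample means is at most $Cn^{-1/2}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1).

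Averaging over $\xi$ preserves this bound, and the bounded differences inequality gives an $L^p$ bound $C(p/n)^{1/2}$. On $G$, dividing by $\hat\pi_j$ rather than $\pi_j$ adds at most $C|\hat\pi_j-\pi_j|$. Thus $\zeta_0\mathbb I_G$ has $L^p$ norm at most $C(p/n)^{1/2}$. By (A3), the same is true of its contribution to $\zeta$.

Given $\mathcal F_0$, the Azuma–Hoeffding inequality bounds the squared $L^p$ norm of $\|\sum_{i<t}r_i\epsilon_i\|$ by $Cp\sum_{i<t}r_i^2$. By Minkowski's inequality, (A2) and (A3), the conditional $L^{p/2}$ norm of $\sum_tw_t\|\sum_{i<t}r_i\epsilon_i\|^2$ is at most $Cp/m$. On $G$ we have $m\ge n\underline\pi/2$. □

The next lemma holds for every realization in $G$ and does not use (M1).

**LEMMA A2.** *Under (M2), if $L$ is a sufficiently large constant, then on $G$*

$$
\max\{R(\hat h),\ A(\hat h)-\nu(\alpha)-\langle\lambda^*,\bar\epsilon\rangle\}\le C(\Psi_1+\zeta^q+\zeta^2+1/n).
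$$

*Proof.* Put $c_0=\underline\pi\,\underline\alpha/8$ and take $L\ge(1+\Lambda)/c_0$. If $E_X\delta(X)>2c_0$, then $\Psi_1\ge E_X[\delta(X)\mathbb I\{\delta(X)>c_0\}]\ge c_0$. The claim then holds because its left side is bounded. Assume from now on that

$$
E_X\delta(X)\le\underline\pi\,\underline\alpha/4.\tag{A6}
$$

*Step 1: the effective levels.* Put $z_t=e(h_t)+v_t-\tilde e(h_t)$ for $t<\sigma$, and $z_t=u_\sigma$ for $t\ge\sigma$. Summing (6) gives

$$
\sum_tw_tz_t+\bar\epsilon=\alpha.\tag{A7}
$$

For $t<\sigma$ and $\lambda=\hat\lambda(v_t)$, (5) gives

$$
e(h_t)\le z_t,\qquad e_j(h_t)=z_{t,j}\ \text{ if }\lambda_j>1/n.\tag{A8}
$$

For such $t$ we also have $z_t-u_t=\{e(h_t)-\tilde e(h_t)\}-\{\hat e(h_{t-1})-\tilde e(h_{t-1})\}$. Put $\chi_t=\{\Gamma(h_t)+\Gamma(h_{t-1})\}/\underline\pi$. All of $e,\hat e,\tilde e,B$ vanish at $h_0$, so (A5) gives $\|z_t-u_t\|\le3\zeta_0+\chi_t$.

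Equation (6) can be written $u_{t+1}=u_t-r_t(\epsilon_t+z_t-u_t)$. With $H_t=\chi_t+\sum_{i<t}r_i\chi_i$, it follows that

$$
\|z_t-\alpha\|\le N_t+H_t\quad(t\le m),\qquad \|u_\sigma-\alpha\|+3\zeta_0\le N_t+H_t\quad(t\ge\sigma).\tag{A9}
$$

The weights decrease, so (A2) gives $\sum_tw_tH_t\le4\{\Gamma(\hat h)+w_1\}/\underline\pi$. Put $J_t=N_t^2+H_t+w_t/W_t$. By (A3),

$$
\sum_tw_tJ_t\le\zeta^2+C\{\Gamma(\hat h)+1/n\}.\tag{A10}
$$

*Step 2: stopping.* Call $t$ regular if $N_t+H_t\le\underline\alpha/4$ and $w_t/W_t\le\underline\alpha/2$. Every irregular round has $J_t\ge c$.

We claim that every regular $t$ precedes $\sigma$. Otherwise $\sigma\le t<m$, and (A9) gives, for every $j$,

$$
u_{\sigma,j}\ge3\underline\alpha/4+3\zeta_0>w_t/W_t\ge w_\sigma/W_\sigma .
$$

By (A5) and (A6), $v_{\sigma,j}\ge u_{\sigma,j}-2\zeta_0-\underline\alpha/4\ge\underline\alpha/2$. No stopping condition then holds at $\sigma$, a contradiction.

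*Step 3: comparison with an ideal classifier.* Put $V_t=A(h_t)-\nu(\alpha)+\langle\lambda^*,z_t-\alpha\rangle$. For irregular $t$, (A9) gives

$$
\max\{V_t,R(h_t)\}\le C(1+N_t+H_t)\le CJ_t .
$$

For regular $t$, let $\lambda=\hat\lambda(v_t)$ and let $f$ attain $\nu(z_t)$. Since $h_t(x)$ minimizes $\tilde\ell_\lambda(\cdot,x)$,

$$
\ell_\lambda\{h_t(x),x\}-\ell_\lambda\{f(x),x\}\le\Lambda\delta(x)\mathbb I\{h_t(x)\ne f(x)\}.
$$

By (A8) and $\|z_t\|\le2$, we have $\langle\lambda,e(f)-e(h_t)\rangle\le\langle\lambda,z_t-e(h_t)\rangle\le2/n$. Integration therefore yields

$$
A(h_t)\le\nu(z_t)+\Lambda\{\Gamma(h_t)+\Gamma(f)\}+2/n .
$$

By (A1) and (A4), $\Gamma(f)\le\omega(z_t)+\Psi_1$. By (M2), (A9) and $H_t\le1$, $\omega(z_t)\le2b_2(N_t^q+H_t)$. Also $R(h_t)\le V_t$, by (3) and (A8). Thus

$$
R(h_t)\le V_t\le C\{N_t^q+H_t+\Gamma(h_t)+\Psi_1+1/n\}.
$$

*Step 4: averaging.* Let $V=\sum_tw_t\max\{V_t,R(h_t)\}$. Step 3, (A10) and Jensen's inequality give

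$$
V\le C_0\{\zeta^q+\zeta^2+\Gamma(\hat h)+\Psi_1+1/n\},
$$

where $C_0$ does not depend on $L$. By (A4), $\Gamma(\hat h)\le V/L+\Psi_1$, and taking $L\ge2C_0$ absorbs this term. Finally $R(\hat h)\le V$, and (A7) gives $A(\hat h)-\nu(\alpha)-\langle\lambda^*,\bar\epsilon\rangle=\sum_tw_tV_t\le V$. □

The next lemma gives the faster rate for $a_{\rm E}$. Its ordering of the exchanges is related to the acyclicity argument of Bansil & Kitagawa (2022) for cells in semi-discrete optimal transport.

**LEMMA A3.** *Let $a=a_{\rm E}$, assume (M1), and let $L$ and $n$ exceed suitable constants. Suppose that $\lambda\in[1/n,\infty)^k$, $\sum_j\lambda_j\le\Lambda$, and $e(g_\lambda)\le z$, with equality in each coordinate where $\lambda_j>1/n$. Then*

$$
D(g_\lambda)\le C(\|z-\alpha\|+\Psi_0).
$$

*Proof.* If $j\in h^*(x)$, then deleting $j$, or replacing it when it is the only label, shows that $\Delta(x)\le\lambda_j^*$. Hence $\pi_j(1-\alpha_j)\le b_1(\lambda_j^*)^\gamma$. Every $\lambda_j^*$ is therefore bounded below by a positive constant, which we may assume exceeds $1/n$. In particular $e(h^*)=\alpha$.

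Fix $x$ and $\xi$. Put $\theta_j=\lambda_j/\lambda_j^*$, $y_j^*=\lambda_j^*\tilde\eta_j(x)$, $y_j=\theta_jy_j^*$, $S=g_\lambda(x)$ and $S^*=g_{\lambda^*}(x)$. Almost surely there are no ties, so that both sets have the form (4). This gives three facts.

(i) If $l\in S^*\setminus S$ and $j\in S\setminus S^*$, then $y_l^*>y_j^*$ and $y_j>y_l$, so $\theta_j>\theta_l$.

(ii) If $l\in S^*\setminus S$ and $\theta_l\ge1$, then $y_l^*\le y_l<1/(k-1)$, so $S^*=\{l\}$.

(iii) If $j\in S\setminus S^*$ and $\theta_j\le1$, then likewise $S=\{j\}$.

For $i\in[k]$ define

$$
K_i=\begin{cases}\displaystyle\sum_{j:\theta_j\ge\theta_i}y_j\{\mathbb I(j\in S)-\mathbb I(j\in S^*)\},&\theta_i\ge1,\\[3mm]
\displaystyle\sum_{j:\theta_j\le\theta_i}y_j^*\{\mathbb I(j\in S^*)-\mathbb I(j\in S)\},&\theta_i<1.\end{cases}
$$

Each $K_i$ is nonnegative. Indeed, when $\theta_i\ge1$, (ii) shows that a negative term $-y_l$ occurs only if $S^*=\{l\}$, so there is at most one. By (i), any $j\in S$ then contributes a larger positive term. The case $\theta_i<1$ follows in the same way from (iii).

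Let $y_0=\min\{1/(k-1),\max_jy_j^*\}$, so that $y_l^*\ge y_0$ for $l\in S^*$. We claim that $S\ne S^*$ forces $K_i\ge y_0$ for some $i$.

- If some $l\in S^*\setminus S$ has $\theta_l<1$, then $K_l$ has no negative term by (i), and $K_l\ge y_l^*\ge y_0$.
- If some $l\in S^*\setminus S$ has $\theta_l\ge1$, take any $j\in S$. By (ii) and (i), $j\notin S^*$, $\theta_j>1$ and $y_j>y_l\ge y_0$.
- If $S^*$ is a proper subset of $S$, take $j\in S\setminus S^*$. Since $|S|\ge2$, we have $y_j>1/(k-1)>y_j^*$, so again $\theta_j>1$ and $y_j\ge y_0$.

In the last two cases $K_j$ has no negative term by (i), which proves the claim. Summing the $K_i$ gives

$$
y_0\mathbb I(S\ne S^*)\le\sum_j\mu_j\tilde\eta_j(x)\{\mathbb I(j\notin S)-\mathbb I(j\notin S^*)\}.\tag{A11}
$$

Here $\mu_j=-\lambda_j\#\{i:1\le\theta_i\le\theta_j\}$ if $\theta_j\ge1$, and $\mu_j=\lambda_j^*\#\{i:\theta_j\le\theta_i<1\}$ otherwise. These coefficients do not depend on $(x,\xi)$, and $\sum_j|\mu_j|\le2k\Lambda$.

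Suppose that $\Delta(x)>L\delta(x)$. Then $S^*=h^*(x)$ if $L\ge\Lambda$, and $\delta(x)\le(1+\Lambda)/L$. For large $L$, $\max_j\tilde\eta_j(x)\ge1/(2k)$, so $y_0\ge2c$ for a constant $c>0$. For large $L$, replacing $\tilde\eta$ by $\eta$ in (A11) also changes its right side by at most $c\,\mathbb I(S\ne S^*)$.

On the remaining set, which has probability $\Psi_0$, all terms are bounded. Integration gives

$$
cD(g_\lambda)\le\sum_j\mu_j\pi_j\{e_j(g_\lambda)-\alpha_j\}+C\Psi_0 .
$$

If $\mu_j<0$, then $\lambda_j\ge\lambda_j^*>1/n$ and $e_j(g_\lambda)=z_j$. Otherwise $e_j(g_\lambda)\le z_j$. The sum is therefore at most $2k\Lambda\|z-\alpha\|$. □

*Proof.* (Theorem 2) For (a), work on $G$. We may assume that $n$ is large. We may also assume (A6), since otherwise $\Psi_0\ge\Psi_1/2\ge c$ and (A12) below is trivial. Apply Lemma A3 with (A8) to regular rounds, and use $D(h_t)\le CJ_t$ for the others. By (A9) and (A10),

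$$
D(\hat h)\le C\{\zeta+\zeta^2+\Gamma(\hat h)+\Psi_0+1/n\}.
$$

Now (A4), Lemma A2 with $q=1$, and $\Psi_1\le2\Psi_0$ give

$$
D(\hat h)\le C(\Psi_0+\zeta+\zeta^2+1/n).\tag{A12}
$$

For (b), (M1) gives $D(h)\le b_1y^\gamma+R(h)/y$ for all $y>0$. Optimizing over $y$ and using Lemma A2, on $G$ we have

$$
D(\hat h)\le C(\Psi_1+\zeta^q+\zeta^2+1/n)^{\gamma/(1+\gamma)}.\tag{A13}
$$

Put $\bar\delta=\delta_n+\exp(-n)$. Under $(\delta_n,\rho_n)$-accuracy, $\Psi_i\le C\bar\delta^{\gamma+i}$ for $i=0,1$ with probability at least $1-\rho_n$. Lemma A1 with $p=s+1$ and Markov's inequality give $\zeta\mathbb I_G\le C(s/n)^{1/2}$ except with probability $\exp(-s-1)$. For $s\le cn$ with $c$ small, $\mathrm{pr}(G^c)\le\exp(-s)/2$. For $s>cn$ the theorem is trivial. This proves the bounds in probability.

Under pointwise accuracy, Markov's inequality gives

$$
E[\delta(x)^i\mathbb I\{\Delta(x)\le L\delta(x)\}]\le\bar\delta^{\,i}\min[1,\{L\bar\delta/\Delta(x)\}^{\gamma+1}].
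$$

As in Audibert & Tsybakov (2007), integrate over $\{\Delta\le\bar\delta\}$ and the shells $\{2^l\bar\delta<\Delta\le2^{l+1}\bar\delta\}$, $l\ge0$. By (M1),

$$
E(\Psi_i)\le C\bar\delta^{\gamma+i}\qquad(i=0,1).\tag{A14}
$$

The bounds in expectation follow from (A12)–(A14), Lemma A1, Jensen's inequality and $\mathrm{pr}(G^c)\le C/n$. □

### A·3. *Lower bounds for Section 3*

If two laws of the sample have Kullback–Leibler divergence at most $K$, the error probabilities of any test sum to at least $\exp(-K)/2$ (Tsybakov, 2009, Chapter 2). The same bound holds for the probabilities that $\check h(x)$ is not the ideal output, at any $x$ where the two ideal outputs differ. Averaging this over sign vectors is Assouad's method.

Let $\iota_j$ be the $j$th unit vector. For $1/k\le t\le1$, let $p_j(t)$ have $j$th entry $t$ and all other entries $(1-t)/(k-1)$. We call this segment of the simplex arm $j$. Put $\lambda^0=(3,\ldots,3)$. We consider vectors $\lambda$ with $\|\lambda-\lambda^0\|\le c_0$, for a small constant $c_0$, and require equal coordinates when $a=a_{\rm E}$. Let $h^\lambda$ minimize $\ell_\lambda$, and put

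$$
t_j(\lambda)=1-(k-1)\Big/\sum_{l\ne j}\lambda_l,
$$

so that $t_j(\lambda^0)=2/3$.

**LEMMA A4.** *(a) Where $\eta=p_j(t)$, the output of $h^\lambda$ is $\{j\}$ if $t>t_j(\lambda)$ and $[k]$ if $t<t_j(\lambda)$. Every other output has loss larger by at least $c|t-t_j(\lambda)|$.*

*(b) Suppose that $e(h^\lambda)=\alpha$. Suppose also that, for some $\kappa\ge1$, $\mathrm{pr}\{\eta(X)\in p_j(I)\}\ge c|I|^\kappa$ for every $j$ and every interval $I$ in a fixed neighbourhood of $t_j(\lambda)$. Then $\lambda$ is a multiplier and (M2) holds with $q=1+1/\kappa$.*

*Proof.* (a) The losses of $\{j\}$ and $[k]$ are $(1-t)/\{1-t_j(\lambda)\}$ and $1$. Under $a_{\rm P}$, any other singleton has loss at least $(3-c_0)/2$. Under $a_{\rm E}$, the loss of a set containing $j$ is affine in its size. Adding $j$ to a set without it lowers the loss by at least $(3-c_0)/k-1/(k-1)\ge(1-c_0)/k$.

(b) The first claim follows from Theorem 1. For any small $y_j$, move the threshold on arm $j$, randomizing at atoms, so that $E_X[\{1-\eta_j(X)\}\mathbb I\{h(X)=\{j\}\}]$ changes by $y_j$. This affects a set of probability $O(|y_j|)$, on which the loss increases by $O(|y_j|^{1/\kappa})$.

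These moves change $\pi_le_l$ by $\sum_{j\ne l}y_j/(k-1)$. This linear map of $y$ has eigenvalues $1$ and $-1/(k-1)$, so it is invertible. Every $u$ near $\alpha$ therefore equals $e(h)$ for some $h$ with $R(h)\le C\|u-\alpha\|^{1+1/\kappa}$. Apply (A1) and Lemma 1(a). □

*Proof.* (Theorem 3) Put $\phi=c_0n^{-(q-1)/2}$. Each of the three cases below specifies a vector $\lambda^1$ with $\|\lambda^1-\lambda^0\|\le\phi$, and at most two atoms in the simplex. Let $Q$ be the measure consisting of those atoms and, on each arm $j$ for $1/2\le t\le5/6$, the density

$$
f_j(t)=\begin{cases}\min\{|t-2/3|,|t-t_j(\lambda^1)|\}^{\kappa-1},&q>1,\\ \mathbb I(|t-2/3|\ge1/12),&q=1.\end{cases}
$$

Here $\kappa=1/(q-1)\ge\max(1,\gamma)$. For $\lambda\in\{\lambda^0,\lambda^1\}$, regard $h^\lambda$ as a function on the simplex and put

$$
M_j(\lambda)=\alpha_j^{-1}\int x_j\mathbb I\{j\notin h^\lambda(x)\}\,dQ(x)-\int x_j\,dQ(x).
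$$

If $\lambda^1=\lambda^0$ and there are no atoms, symmetry about $t=2/3$ shows that the first integral is at least $1/12$ of the second. Since $\alpha_j\le1/20$, the $M_j(\lambda)$ are bounded above and away from zero whenever $c_0$ and the atoms are small.

Let $P^\lambda$ have $\eta(x)=x$, with the law of $X$ proportional to $Q$ plus masses $M_j(\lambda)$ at the vertices $\iota_j$. Its class probabilities are bounded below. Since $h^\lambda(\iota_j)=\{j\}$, we have $e(h^\lambda)=\alpha$, so $\lambda$ is a multiplier for $P^\lambda$.

For $q>1$, every interval $I\subset[1/2,5/6]$ has $f_j$-mass at least $c|I|^\kappa$, so Lemma A4 gives (M2). For $q=1$, (M2) is automatic. The arms contribute at most $Cy^\kappa$ to $\mathrm{pr}(\Delta\le y)$ when $q>1$, and nothing for small $y$ when $q=1$. Hence (M1) holds provided that each of the specified atoms has mass at most $C\Delta^\gamma$. All constants are uniform in $n$ and $\delta$.

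The arms contribute $O(\phi^\kappa)=O(n^{-1/2})$ to $M(\lambda^0)-M(\lambda^1)$ when $q>1$, and nothing when $q=1$. If the atoms also contribute $O(n^{-1/2})$, the likelihood ratio of $P^{\lambda^0}$ and $P^{\lambda^1}$ is uniformly $1+O(n^{-1/2})$. The divergence between the two laws of the sample is then bounded. In Cases 1 and 2 we take $\eta^0=\eta$, which is the same under both laws.

*Case 1: translation.* Take $\lambda^1=(3+\phi,\ldots,3+\phi)$, and one atom of mass $n^{-1/2}$ on arm 1, midway between the two thresholds. The ideal outputs there differ, and $\Delta\ge c\phi$ under both laws. Since $(q-1)\gamma\le1$, we have $n^{-1/2}\le C\phi^\gamma$, so (M1) holds. The testing bound gives the terms $n^{-1/2}$ for $D$ and $n^{-1/2}\phi=c_0n^{-q/2}$ for $R$.

*Case 2: rotation.* Let $a=a_{\rm P}$ and $k\ge3$. Put

$$
\lambda^1=\lambda^0+\phi(\iota_2-\iota_3),\qquad \varrho=n^{-q\gamma/(2+2\gamma)},\qquad r=c_0n^{-1/2}/\varrho\le c_0 .
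$$

Place mass $\varrho$ at each of

$$
x^\pm=p_1(2/3)\pm r(\iota_2-\iota_3)\pm\phi r(2\iota_1-\iota_2-\iota_3)/6 .
$$

Direct calculation gives

$$
\ell_{\lambda^0}(\{1\},x^\pm)=1\mp\phi r,\qquad \ell_{\lambda^1}(\{1\},x^\pm)=1\pm\phi r .
$$

The loss of $[k]$ is 1, and the other singletons have loss above $3/2$. The outputs $\{1\}$ and $[k]$ at $x^+$ and $x^-$ are thus interchanged between the two laws. Under both, $\Delta(x^\pm)=\phi r=c_0^2\varrho^{1/\gamma}$, so (M1) holds.

The atoms change $M$ by at most $C\varrho\|x^+-x^-\|\le C\varrho r=O(n^{-1/2})$. The divergence is therefore bounded, although the ideal classifiers disagree on a set of probability at least $c\varrho$. This gives the term $n^{-q\gamma/(2+2\gamma)}$.

*Case 3: error in $\eta$.* For $\delta>0$, take $\lambda^1=\lambda^0$ and atoms of mass $\delta^\gamma$ at $p_1(2/3\pm\delta)$. In the feature space, replace these atoms by $n$ pairs of equally likely points outside the simplex. In each pair, an unknown sign decides which point has $\eta=p_1(2/3+\delta)$ and which has $\eta=p_1(2/3-\delta)$. Put $\eta^0=p_1(2/3)$ at these points and $\eta^0=\eta$ elsewhere.

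The law of $\eta(X)$ does not depend on the signs, so (M1) and (M2) hold for all of them. Changing one sign interchanges the ideal outputs in that pair, where $\Delta\ge c\delta$, and gives divergence at most $C\delta^{\gamma+2}$ for the whole sample. Assouad's method gives the terms $\delta^\gamma$ and $\delta^{1+\gamma}$.

The theorem follows because the maximum of two terms is at least half their sum. □

*Proof.* (Proposition 1) The upper bound is Theorem 2(b).

For the lower bounds, let $X$ be uniform on $[-1,1]^d$. Choose an infinitely differentiable $\vartheta:\mathbb R\to[1/k,5/6]$ of period $1/k$, equal to $1/k$ near zero, which takes the value $2/3$ exactly twice per period, each time with nonzero derivative. Put $\Phi(z)=p_j\{\vartheta(z)\}$ when $z\bmod1\in[(j-1)/k,j/k)$. Then $\Phi$ is smooth, has period one, and has entries at least $1/(6k)$.

Suppose that $\eta(x)=\Phi\{z(x)\}$, with $z(X)\bmod1$ uniform. Define $\alpha=e(h^{\lambda^0})$, which depends only on $\vartheta$. By Lemma A4, (M1) and (M2) hold with $\gamma=1$, $q=2$ and fixed constants. We now construct many such functions $z$.

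Let $\varphi$ be smooth, compactly supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. For small $|\varepsilon|$, define $\psi(y,\varepsilon)$ as the unique solution of

$$
\psi=\varepsilon\varphi(y_1+\psi,y_2,\ldots,y_d).
$$

By the implicit function theorem, $\psi$ is jointly smooth. It vanishes for $\varepsilon=0$ and for $y$ outside the support of $\varphi$, so each of its derivatives in $y$ is $O(|\varepsilon|)$. It equals $\varepsilon$ on $[-1/4,1/4]^d$. The map $y\mapsto(y_1+\psi,y_2,\ldots,y_d)$ sends Lebesgue measure on $[-1,1]^d$ to the measure with density $1-\varepsilon\partial_1\varphi$.

Put $\tau=1/\lceil n^{1/(2\beta+d)}\rceil$ and $\varepsilon=c_0\tau^{\beta-1}$. Let $z_0\in(0,1/k)$ be the point where $\vartheta$ crosses $2/3$ upwards. Tile $[-1,1]^{d-1}$ with $\tau^{1-d}$ cubes of half-width $\tau$ and centres $x^{(i)}$. Let $U_i^+$ and $U_i^-$ be the cubes of half-width $\tau$ centred at $o_i^+=(z_0,x^{(i)})$ and $o_i^-=(z_0-1,x^{(i)})$. For $d=1$ there is a single pair. Given signs $\varsigma_i$, put

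$$
z(x)=x_1+\tau\psi\{(x-o_i^\pm)/\tau,\ \pm\varsigma_i\varepsilon\}\qquad(x\in U_i^\pm),
$$

and $z(x)=x_1$ elsewhere.

The changes of density in $U_i^+$ and $U_i^-$ cancel modulo one, so $z(X)\bmod1$ is uniform. The perturbations have disjoint supports, and their derivatives of order $l$ are $O(\tau^{\beta-l})$. As $\beta\ge1$, the functions $\Phi\circ z$ lie in a fixed Hölder ball.

Changing one sign gives divergence at most $Cn\tau^d(\tau\varepsilon)^2\le C$. Consider the part of $U_i^+$ where $|x_1-z_0|\le\tau\varepsilon/2$ and the other coordinates are within $\tau/4$ of $x^{(i)}$. There $z=x_1+\varsigma_i\tau\varepsilon$, so the two signs give different ideal outputs and $\Delta\ge c\tau\varepsilon$. These parts have total probability at least $c\tau\varepsilon$. Assouad's method gives the lower bounds $c\tau^\beta$ for $D$ and $c\tau^{2\beta}$ for $R$. □

### A·4. *Proofs for Section 4*

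*Proof.* (Proposition 2) If no round is completed, then $\hat h\equiv[k]$. Otherwise let $t=\sigma-1$. By (5), (6) and the failure of the stopping condition at $t$,

$$
\sum_iw_iZ_{i,j}\le\sum_{i<t}w_i\{Z_{i,j}+v_{i,j}-\tilde e_j(h_i)\}+w_t=\alpha_j-W_tu_{t,j}+w_t\le\alpha_j .
$$

Hence $e_j(\hat h)=\sum_iw_ie_j(h_i)\le\alpha_j-\bar\epsilon_j$, and (7) follows from $E(\bar\epsilon\mid\mathcal F_0)=0$. The tail bound is the Azuma–Hoeffding inequality with $\sum_tw_t^2\le w_1\le2/m$. □

*Proof.* (Theorem 4) Nonnegativity follows from (3) and (7). Since $G\in\mathcal F_0$, we have $E(\bar\epsilon\,\mathbb I_G)=0$. Lemmas A1 and A2 therefore give

$$
E\{A(\hat h)\}-\nu(\alpha)\le C\{E(\Psi_1)+n^{-q/2}\}.
$$

For the first claim use (A14). For the second take $q=1$ and use $\Psi_1\le E_X\delta(X)$. □

*Proof.* (Proposition 3) Enlarging an output cannot lower $a_{\rm P}$, so it suffices to treat $h^{\rm sep}$. Extend $a_{\rm P}$ and $\ell_{\lambda^*}$ to all subsets of $[k]$. Call a set deficient if its size is neither 1 nor $k$. Enlarging a deficient set to a singleton or to $[k]$ lowers its loss by at least $b$. The minimum loss is thus unchanged, and (3) still holds.

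Condition on the scores and the calibration labels. The thresholds are then independent. The noncoverage $e_j(h^{\rm sep})$ is a uniform order statistic with mean $\lfloor(n_j+1)\alpha_j\rfloor/(n_j+1)\le\alpha_j$, or is zero. By (3), the conditional expected excess ambiguity is at least $b\,\mathrm{pr}\{h^{\rm sep}(X)\text{ is deficient}\}$.

Replace $\hat t_1$ by an independent copy, obtaining $h'$ with the same law. Wherever $h'$ and $h^{\rm sep}$ differ, their sizes differ by one. Since $k\ge3$, at least one of them is then deficient. Therefore

$$
2\,\mathrm{pr}\{h^{\rm sep}(X)\text{ is deficient}\}\ge\pi_1E|e_1(h^{\rm sep})-e_1(h')|.
$$

By the central limit theorem for uniform order statistics, $n_1^{1/2}\{e_1(h^{\rm sep})-e_1(h')\}$ converges in law to $N\{0,2\alpha_1(1-\alpha_1)\}$ as $n_1\to\infty$. Its law does not involve the scores. Fatou's lemma makes the last expectation at least $cn_1^{-1/2}$ for large $n_1$. Finally, $n\pi_1/2\le n_1\le n$ with probability tending to one. □

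## REFERENCES

ANGELOPOULOS, A. N. (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.

AUDIBERT, J.-Y. & TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35**, 608–633.

BALAKRISHNAN, S., KENNEDY, E. H. & WASSERMAN, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

BANSIL, M. & KITAGAWA, J. (2022). Quantitative stability in the geometry of semi-discrete optimal transport. *Int. Math. Res. Not.* **2022**, 7354–7389.

BRAY, R. L. (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

CESA-BIANCHI, N., CONCONI, A. & GENTILE, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory* **50**, 2050–2057.

CHZHEN, E., DENIS, C. & HEBIRI, M. (2021). Minimax semi-supervised set-valued approach to multi-class classification. *Bernoulli* **27**, 2389–2412.

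CHZHEN, E., HEBIRI, M. & TATURYAN, G. (2025). Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246.

DANTZIG, G. B. & WALD, A. (1951). On the fundamental lemma of Neyman and Pearson. *Ann. Math. Statist.* **22**, 87–93.

EVANS, L. C. & GARIEPY, R. F. (1992). *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

GIBBS, I. & CANDÈS, E. (2021). Adaptive conformal inference under distribution shift. In *Advances in Neural Information Processing Systems* **34**.

GRALL-MAËS, E. & BEAUSEROY, P. (2009). Optimal decision rule with class-selective rejection and performance constraints. *IEEE Trans. Pattern Anal. Mach. Intell.* **31**, 2073–2082.

JASIN, S. & KUMAR, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* **37**, 313–345.

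KALAN, M. M., DENG, Y. & HAMIDI, S. (2026). Classification with abstention under class-conditional error constraints. arXiv:2609.22632.

LACOSTE-JULIEN, S., SCHMIDT, M. & BACH, F. (2012). A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

LEI, J. (2014). Classification with confidence. *Biometrika* **101**, 755–769.

LI, X. & YE, Y. (2022). Online linear programming: dual convergence, new algorithms, and regret bounds. *Oper. Res.* **70**, 2948–2966.

LIN, Z., GLASS, L., WESTOVER, M. B., XIAO, C. & SUN, J. (2022). SCRIB: set-classifier with class-specific risk bounds for blackbox models. In *Proc. AAAI Conf. Artif. Intell.* **36**.

SADINLE, M., LEI, J. & WASSERMAN, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *J. Am. Statist. Assoc.* **114**, 223–234.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

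VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

VOVK, V. (2013). Conditional validity of inductive conformal predictors. *Mach. Learn.* **92**, 349–376.

VOVK, V., FEDOROVA, V., NOURETDINOV, I. & GAMMERMAN, A. (2016). Criteria of efficiency for conformal prediction. In *Conformal and Probabilistic Prediction with Applications*. Cham: Springer.

WANG, T., SUN, Y. & DOBRIBAN, E. (2025). Singleton-optimized conformal prediction. arXiv:2509.24095.
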